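\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Rand}{\textnormal{\textsc{Rand}}}
\newcommand{\OSQ}{\textnormal{\textsc{OSQ}}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}

\title{Randomized Online Fair Division:\\
A Short Proof of the High-Probability PROP1 Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Indivisible goods arrive one at a time and must be divided irrevocably among
\(n\ge2\) agents with nonnegative additive valuations. Chen and Long proved
that, against a non-adaptive adversary, their ex-ante envy-free Ordered Scale
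Quota algorithm approximates proportionality up to one good (PROP1) within a
factor \(\frac{3-\sqrt5}{2}-o(1)\) with high probability as \(n\to\infty\).
Their theorem gives an explicit factor for every failure probability
\(\delta\in(0,1)\). We give a short, self-contained proof of this theorem,
for the same algorithm and with the same factor for every \(\delta\).
The algorithm offers goods to the agents in a fixed order, and we observe that
no agent is more likely than her predecessor to miss a given set of goods
entirely. This reduces the probabilistic analysis to the first agent, who sees
an independent sample. Separately, we show that a variant without value scales
is ex-ante envy-free and, for large \(n\) and against the same adversary, is
\((1-3n^{-1/16})\)-PROP1 with probability \(1-\exp(-\Omega(n^{1/8}))\).
\end{abstract}

\section{Introduction}

In \emph{online fair division}~\cite{AAGW}, each good has to be handed out
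before the next one is seen. We consider indivisible goods, \(n\ge2\) agents
with nonnegative additive valuations, and algorithms that know only \(n\) at
the outset. The target is proportionality up to one good
(PROP1)~\cite{CFS}. An allocation is \(\alpha\)-PROP1 if every agent reaches an
\(\alpha\) fraction of her proportional share once she is allowed one extra
good.

No deterministic online algorithm guarantees a positive \(\alpha\) on all
inputs~\cite{NT}. Randomization helps when the adversary is non-adaptive, that
is, when the input is fixed beforehand. The rule \(\Rand\), which draws every
recipient independently and uniformly, guarantees
\(\alpha=\Theta(1/\log(n/\delta))\) with failure probability
\(\delta\le1/2\), and this order is tight for that rule~\cite{Choo}.
Chen and Long~\cite{CL} obtained a constant factor with high probability
through their \emph{Ordered Scale Quota} algorithm (\(\OSQ\)).

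In \(\OSQ\), goods travel along a line of agents. Each agent samples some of
the goods that reach her and keeps a fixed quota of the sample. The quotas
create dependence: what an agent sees has been filtered by everyone before
her, according to valuations unrelated to her own. Most of the original proof
is spent on this dependence. We show that a comparison of two neighboring
agents disposes of it.

\subsection{Our Contributions}

\paragraph{A short proof of the PROP1 guarantee.}
We reprove the main theorem of Chen and Long~\cite[Theorem~3.5]{CL} in full
(Theorem~\ref{thm:main}), together with exact ex-ante fairness
(Proposition~\ref{prop:marginals}). The key statement is
Lemma~\ref{lem:first}:
\begin{quote}
For any fixed set of goods, the probability that an agent's sample misses the
set does not increase along the line.
\end{quote}
The lemma does not mention values, and its proof is one application of the
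binomial theorem. Since the first agent samples the whole input independently,
every agent inherits the usual Chernoff lower-tail bound.

This comparison takes the place of the technical core
of~\cite[Lemmas~3.3 and~3.4]{CL}. That argument proves a product inequality by
minimizing a multi-affine function over a cube, defines a recursive family of
generating functions for each target agent, and runs a backward induction over
all incoming sequences for fresh copies of the filters. We need none of these
steps.

Two ingredients are retained from~\cite{CL}, besides the algorithm. One is the
fact that two goods of the same group cannot both be accepted, which is used
there at the vertices of the cube. The other is the deterministic certificate
(Lemma~\ref{lem:certificate}). We prove it by their geometric sum, but without
separate accounting for fallback goods.

\paragraph{A variant without scales.}
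Chen and Long ask whether their asymptotic constant can be raised. Replacing
the quotas by greedy load balancing raises it to \(1\), with failure
probability \(\exp(-\Omega(n^{1/8}))\) on every fixed input
(Theorem~\ref{thm:greedy}). This supplementary result does not cover
arbitrarily small \(\delta\), and the proof of Theorem~\ref{thm:main} does not
use it.

\paragraph{Paper organization.}
Section~\ref{sec:model} fixes notation. Section~\ref{sec:prop1} contains the
algorithm and the entire proof of the main theorem. Section~\ref{sec:greedy}
treats the variant.

\subsection{Related Work}

\paragraph{Online approximations to PROP1.}
The analysis of \(\Rand\) is due to Choo et al.~\cite{Choo}, and the
deterministic impossibility to Neoh and Teh~\cite{NT}. Du and Sun~\cite{DS}
obtain a deterministic factor \(\Omega(1/\log(nm))\) for \(m\) goods.
Against a non-adaptive adversary, Cohen, Teh, and Wooldridge~\cite{CTW}
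achieve \(\Omega(1/\log\log(n/\delta))\) with probability \(1-\delta\).
Their bound is better than that of \(\OSQ\) for extremely small \(\delta\).
For fixed \(\delta\) it tends to zero with \(n\), and their algorithm is not
ex-ante proportional. We know of no earlier proof of the theorem
of~\cite{CL} other than the original one.

\paragraph{Concentration under dependence.}
Panconesi and Srinivasan~\cite{PS} showed that product bounds on joint
probabilities suffice for Chernoff bounds. Impagliazzo and Kabanets~\cite{IK}
prove such results by testing against a random subset. A parallel passage from
void probabilities to Laplace transforms is known for point
processes~\cite{BY}. The random marking in the proof of
Theorem~\ref{thm:main} is this known device, and we carry it out in full.

\paragraph{Greedy partitions.}
Section~\ref{sec:greedy} uses Graham's list-scheduling rule~\cite{Graham}.
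That this rule balances bins up to one good is classical; see
also Lipton et al.~\cite{LMMS}.

\section{Model and Fairness Guarantees}\label{sec:model}

\subsection{Model and realized score}

An input is a finite sequence of goods, forming a set \(M\), with a value
\(v_i(g)\ge0\) for each agent \(i\in[n]\) and good \(g\). It is chosen before
any random draw. The values of a good become known when it arrives, and the
algorithm must then give it to some agent permanently. Write
\(v_i(T)=\sum_{g\in T}v_i(g)\). For the final allocation
\((A_1,\ldots,A_n)\), put
\[
 V_i=v_i(M),\qquad U_i=v_i(A_i),\qquad
 b_i=\max_{g\notin A_i}v_i(g),\qquad \nu_i=\max_{g\in M}v_i(g),
\]
where an empty maximum is zero. The realized score \(\rho_{\mathrm{PROP1}}\)
is the largest \(\alpha\in[0,1]\) such that \(U_i+b_i\ge\alpha V_i/n\) for all
\(i\). Whether or not a good \(g\) belongs to \(A_i\), we have
\begin{equation}\label{eq:onegood}
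 v_i(A_i\cup\{g\})\le U_i+b_i,
 \qquad\text{and hence}\qquad \nu_i\le U_i+b_i.
\end{equation}

\subsection{Randomized guarantees}

Probabilities refer to a fixed input, and logarithms are natural. The expected
realized guarantee \(R_{\mathrm{PROP1}}(n)\) of an algorithm is the infimum of
\(\E[\rho_{\mathrm{PROP1}}]\) over inputs with \(n\) agents.
An algorithm has \emph{uniform marginals} if \(\Prb(g\in A_j)=1/n\) for all
\(g\) and \(j\). In that case \(\E[v_i(A_j)]=V_i/n\) for all \(i,j\), so the
algorithm is exactly ex-ante envy-free and proportional.

\section{A Short Proof of the PROP1 Guarantee}\label{sec:prop1}

We first describe the algorithm of~\cite{CL}. We then show that each agent's
PROP1 quantity \(U_i+b_i\) is large relative to the value of her sample, and
that the sample is unlikely to have small value.

\subsection{The Ordered Scale Quota Algorithm}\label{sec:algorithm}

\paragraph{High-level idea.}
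An agent sorts the goods she samples into groups of \(k\) goods of similar
value and keeps one random position in each group. Later agents are reached by
fewer goods and sample at a higher rate to compensate.

\paragraph{Formal description.}
Let \(k\ge2\) be an integer, and set
\[
 q=\frac{3+\sqrt5}{2},\qquad p_j=\frac{k}{n+k-j}\quad(j\in[n]).
\]
The \emph{scales} are the intervals \([q^d,q^{d+1})\), \(d\in\mathbb Z\), and
the set \(\{0\}\). In \(\OSQ(k)\), an arriving good \(g\) moves through the
agents \(j=1,\ldots,n\) as follows, with all draws independent.
\begin{enumerate}
\item On reaching agent \(j\), the good \emph{visits} her with probability
\(p_j\). Otherwise it moves on.
\item A visiting good is appended to \(j\)'s list for the scale containing
\(v_j(g)\). Each list is cut into consecutive \emph{groups} of \(k\)
positions, and each group has a uniformly random winning position. Agent \(j\)
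\emph{accepts} \(g\), and receives it, if it occupies a winning position.
Otherwise it moves on.
\item A good that nobody accepts goes to a uniformly random agent (the
\emph{fallback}).
\end{enumerate}

For the analysis, toss all the coins of Step~1 in advance. This gives
independent sets \(H_1,\ldots,H_n\), where \(H_j\) contains each good of \(M\)
independently with probability \(p_j\). Let \(R_j\) be the set of goods that
reach \(j\), let \(Q_j=R_j\cap H_j\) be her visitors, and let
\(C_j\subseteq Q_j\) be the goods she accepts. Thus \(R_1=M\) and
\(R_{j+1}=R_j\setminus C_j\). Since the input is fixed, \(R_j\) depends only
on the draws of the agents before \(j\).

We use two facts. First, for every \(T\subseteq R_j\),
\begin{equation}\label{eq:accept}
 \Prb(T\subseteq C_j\mid R_j)\le(p_j/k)^{|T|},
 \qquad\text{with equality if }|T|=1.
\end{equation}
Indeed, \(T\subseteq H_j\) has probability \(p_j^{|T|}\). Fixing such an
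\(H_j\) fixes the groups without revealing their winning positions. The goods
of \(T\) then all win with probability \(k^{-|T|}\) if they lie in distinct
groups, and with probability zero otherwise. Second, for \(j<n\),
\begin{equation}\label{eq:rates}
 p_{j+1}\Bigl(1-\frac{p_j}{k}\Bigr)
 =\frac{k}{n+k-j-1}\cdot\frac{n+k-j-1}{n+k-j}=p_j.
\end{equation}

\begin{proposition}[Uniform marginals]\label{prop:marginals}
On every fixed input, \(\OSQ(k)\) has uniform marginals.
\end{proposition}

\begin{proof}
By \eqref{eq:accept} and \eqref{eq:rates}, a good that reaches \(j<n\) is
accepted by \(j\) with probability \(p_j/k\), and by \(j+1\) with probability
\((1-p_j/k)p_{j+1}/k=p_j/k\). So all agents are equally likely to accept it,
and the fallback is uniform as well.
\end{proof}

\subsection{The Main PROP1 Guarantee}

The deterministic step follows~\cite[Lemma~3.2]{CL}. The coefficient there is
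\(1+q(k-1)\), but the theorem needs only \(qk\).

\begin{lemma}[Deterministic certificate]\label{lem:certificate}
In every run and for every agent \(i\), we have
\(v_i(Q_i)\le qk\,(U_i+b_i)\).
\end{lemma}

\begin{proof}
A group of agent \(i\) that contains a good of \(C_i\) is worth at most \(qk\)
times that good. These groups contribute at most
\(qk\,v_i(C_i)\le qk\,U_i\).

The remaining groups are unfinished, so there is at most one per scale. We may
assume that their most valuable good \(g\) has value \(z>0\). Their goods are
worth at most \(z\) in the scale of \(g\), and at most \(z,z/q,z/q^2,\ldots\)
in the successive lower scales. They therefore contribute at most
\(kz\bigl(2+\frac1{q-1}\bigr)=qkz\). As \(g\notin C_i\), the total is at most
\(qk\,v_i(C_i\cup\{g\})\), and \eqref{eq:onegood} applies because
\(C_i\subseteq A_i\).
\end{proof}

The probabilistic step extends the comparison in
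Proposition~\ref{prop:marginals} from one good to a set of goods.

\begin{lemma}[The first agent is the most likely to miss a set]
\label{lem:first}
For every fixed \(T\subseteq M\),
\[
 \Prb(T\cap Q_n=\emptyset)\le\cdots\le\Prb(T\cap Q_1=\emptyset)
 =(1-p_1)^{|T|}.
\]
\end{lemma}

\begin{proof}
Fix \(j<n\), condition on \(R_j\), and let \(t=|T\cap R_j|\). Then \(Q_j\)
misses \(T\) with probability \((1-p_j)^t\). For \(Q_{j+1}\) to miss \(T\),
agent \(j\) must accept all of \(T\cap R_j\cap H_{j+1}\). This set is
independent of her draws, and its size is binomial with parameters \(t\) and
\(p_{j+1}\). By \eqref{eq:accept}, the binomial theorem, and \eqref{eq:rates},
she accepts all of it with probability at most
\[
 \Bigl(1-p_{j+1}+p_{j+1}\frac{p_j}{k}\Bigr)^t=(1-p_j)^t.
\]
Averaging over \(R_j\) gives the inequalities. The equality holds because
\(Q_1=H_1\).
\end{proof}

Markov's inequality now gives the theorem. Inequality~\eqref{eq:CL} below is
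the statement of~\cite[Theorem~3.5]{CL}.

\begin{theorem}[High-probability PROP1 guarantee]\label{thm:main}
Let \(n,k\ge2\) and \(s>0\), and put
\(\eta=\frac{n}{n+k-1}\cdot\frac{1-e^{-s}}{s}\).
On every fixed input and for every \(\delta\in(0,1)\), the output of
\(\OSQ(k)\) satisfies
\begin{equation}\label{eq:general}
 \Prb\left(\rho_{\mathrm{PROP1}}\ge
 \frac{\eta}{q+\frac{\log(n/\delta)}{ks}}\right)\ge1-\delta.
\end{equation}
In particular, let \(k_n=\max\{2,\lceil(\log n)^2\rceil\}\) and
\(s_n=(\log n)^{-1/2}\), and let \(\eta_n\) be the corresponding value of
\(\eta\). Then \(\OSQ(k_n)\) satisfies
\begin{equation}\label{eq:CL}
 \Prb\left(\rho_{\mathrm{PROP1}}\ge
 \frac{\eta_n}{q+\frac{\log(n/\delta)}{(\log n)^{3/2}}}\right)\ge1-\delta.
\end{equation}
\end{theorem}

\begin{proof}
Agents with \(V_i=0\) impose no constraint, so fix \(i\) with \(V_i>0\).
Independently of the run and of the other goods, mark each good \(g\) with
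probability
\[
 x_g=1-e^{-sv_i(g)/\nu_i}\ge(1-e^{-s})\,v_i(g)/\nu_i,
\]
where the inequality holds by concavity. Let \(Z\) be the set of marked goods.
Conditioning first on \(Q_i\), and then instead on \(Z\) to apply
Lemma~\ref{lem:first}, we get
\[
 \E\bigl[e^{-sv_i(Q_i)/\nu_i}\bigr]
 =\Prb(Z\cap Q_i=\emptyset)
 \le\E\bigl[(1-p_1)^{|Z|}\bigr]
 =\prod_{g\in M}(1-p_1x_g)
 \le e^{-p_1(1-e^{-s})V_i/\nu_i}.
\]
Note that \(p_1(1-e^{-s})=ks\eta/n\). By Markov's inequality, with probability
at least \(1-\delta/n\),
\[
 ks\eta\,\frac{V_i}{n}
 \le s\,v_i(Q_i)+\nu_i\log(n/\delta)
 \le\bigl(qks+\log(n/\delta)\bigr)(U_i+b_i),
\]
where the second inequality is Lemma~\ref{lem:certificate} together with
\eqref{eq:onegood}. The factor in \eqref{eq:general} is less than one, so a
union bound over the agents proves \eqref{eq:general}. Finally,
\(k_ns_n\ge(\log n)^{3/2}\) gives \eqref{eq:CL}.
\end{proof}

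Since \(\eta_n=1-O(1/\sqrt{\log n})\), the ratio of the factor in
\eqref{eq:CL} to the tight factor \(\Theta(1/\log(n/\delta))\) of
\(\Rand\)~\cite{Choo} is
\(\Omega(\min\{\log(n/\delta),(\log n)^{3/2}\})=\Omega(\log n)\), uniformly
for \(\delta\in(0,1/2]\). We also recover~\cite[Corollary~3.6]{CL}.

\begin{corollary}[Constant guarantees]
Fix \(c>0\). On every fixed input, \(\OSQ(k_n)\) has score at least
\(\frac{3-\sqrt5}{2}-O_c(1/\sqrt{\log n})\) with probability at least
\(1-n^{-c}\). Its expected realized guarantee satisfies
\(R_{\mathrm{PROP1}}(n)\ge\frac{3-\sqrt5}{2}-O(1/\sqrt{\log n})\).
\end{corollary}

\begin{proof}
For \(\delta=n^{-c}\), the factor in \eqref{eq:CL} is
\(\eta_n/(q+(1+c)/\sqrt{\log n})\), and \(1/q=\frac{3-\sqrt5}{2}\).
The expected score is at least \(1-1/n\) times the factor for \(c=1\).
\end{proof}

\section{A Variant without Scales}\label{sec:greedy}

The proof of the main theorem is complete. In this supplementary section we
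remove the loss of \(q\), at the price of a restricted failure probability.
For large \(n\), reset the parameters to
\[
 \varepsilon=n^{-1/16},\qquad k=\lceil n^{1/4}\rceil,\qquad
 h=\lceil\varepsilon n\rceil,\qquad K_j=n+h-j,\qquad p_j=k/K_j.
\]
We may assume \(\varepsilon\le1/2\) and \(k\le h\le n\). Note that
\(h\le K_j\le(1+\varepsilon)n\le2n\).

Each agent has \(k\) initially empty bins, one of which is drawn uniformly at
the start as her winning bin. Keep Steps~1 and~3 of
Section~\ref{sec:algorithm}. In Step~2, agent \(j\) now records a visiting good
in her bin of least total \(v_j\)-value, breaking ties by index. She accepts the
good if this is her winning bin, and otherwise it moves on.

We use the following standard inequalities~\cite{DP}. If \(X\) is a sum of
independent \([0,1]\)-valued variables, then \(\Prb(X\ge2\mu)\le e^{-\mu/3}\)
for \(\mu\ge\E X\), and
\(\Prb(X\le(1-\varepsilon)\mu)\le e^{-\varepsilon^2\mu/2}\) for
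\(0\le\mu\le\E X\) (Chernoff). A sum of at most \(n\) martingale differences,
each of absolute value at most \(c\), exceeds \(t>0\) with probability at most
\(e^{-t^2/(2nc^2)}\) (Azuma).

\begin{theorem}[Asymptotically exact PROP1]\label{thm:greedy}
For all sufficiently large \(n\) and every fixed input, the variant has
uniform marginals and satisfies
\[
 \Prb\bigl(\rho_{\mathrm{PROP1}}\ge1-3n^{-1/16}\bigr)
 \ge1-\exp\bigl(-\Omega(n^{1/8})\bigr),
\]
with an absolute implied constant. Hence its expected realized guarantee is
\(1-O(n^{-1/16})\).
\end{theorem}

\begin{proof}
The contents of an agent's bins do not depend on which bin wins. So, given the
draws of the earlier agents, \(j\) accepts each good of \(R_j\) with
probability \(p_j/k=1/K_j\). Identity~\eqref{eq:rates} in the form
\(p_{j+1}(1-p_j/k)=p_j\) still holds, and the proof of
Proposition~\ref{prop:marginals} gives uniform marginals.

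Fix \(i\). If \(V_i\le n\nu_i\), then \(U_i+b_i\ge V_i/n\) by
\eqref{eq:onegood}. Otherwise measure her values in units of \(\nu_i\), so that
they lie in \([0,1]\) and \(V_i>n\).

\emph{Enough value reaches agent \(i\).}
Put \(Y_j=v_i(R_j)\) and \(X_j=v_i(C_j)\), and let \(\E_j\) denote expectation
given the draws of the agents before \(j\). Then \(\E_jX_j=Y_j/K_j\) and
\(Y_{j+1}=Y_j-X_j\), so telescoping gives
\begin{equation}\label{eq:martingale}
 \frac{Y_i}{K_i}=\frac{V_i}{K_1}-\sum_{j<i}\frac{X_j-\E_jX_j}{K_{j+1}}.
\end{equation}
Let \(B=2kV_i/h\) and \(X'_j=\min\{X_j,B\}\). We have \(X_j\le v_i(H_j)\),
\(\E[v_i(H_j)]\le B/2\), and \(B/2\ge k\). By Chernoff's bound, \(X'_j=X_j\)
for all \(j\) except with probability \(ne^{-k/3}\). On this event, since
\(\E_jX'_j\le\E_jX_j\), the sum in \eqref{eq:martingale} is at most
\(\sum_{j<i}(X'_j-\E_jX'_j)/K_{j+1}\). The terms of the latter sum are
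martingale differences bounded by \(B/h\). Azuma's inequality with
\(t=\varepsilon V_i/K_1\) therefore yields
\[
 \Prb\Bigl(\frac{Y_i}{K_i}<(1-\varepsilon)\frac{V_i}{K_1}\Bigr)
 \le ne^{-k/3}+\exp\Bigl(-\frac{\varepsilon^2h^4}{32n^3k^2}\Bigr).
\]

\emph{Agent \(i\) obtains her share of it.}
Condition on any \(R_i\) with \(Y_i/K_i\ge(1-\varepsilon)V_i/K_1\). Then
\(v_i(Q_i)\) is a sum of independent \([0,1]\)-valued variables with mean at
least \((1-\varepsilon)kV_i/K_1\ge k/4\). Hence
\(v_i(Q_i)\ge(1-\varepsilon)^2kV_i/K_1\) except with probability
\(e^{-\varepsilon^2k/8}\).

A nonempty losing bin of \(i\) had least value just before it received its
last good \(g\), so it is worth at most \(v_i(C_i\cup\{g\})\). By
\eqref{eq:onegood}, each of her \(k\) bins is thus worth at most \(U_i+b_i\).
Outside the exceptional events,
\[
 U_i+b_i\ge\frac{v_i(Q_i)}{k}
 \ge\frac{(1-\varepsilon)^2}{1+\varepsilon}\cdot\frac{V_i}{n}
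 \ge(1-3\varepsilon)\frac{V_i}{n}.
\]
Both \(\varepsilon^2k\) and \(\varepsilon^2h^4/(n^3k^2)\) are
\(\Theta(n^{1/8})\), so a union bound over the agents finishes the proof.
\end{proof}

\section{Conclusion}

The sampling rates of \(\OSQ\) were designed so that a single good is equally
likely to visit each agent. The same identity shows that no agent misses a set
of goods more often than the first agent does. Together with the deterministic
certificate, this gives the guarantee of Chen and Long at every confidence
level. For large \(n\), greedy bins raise the factor to \(1-o(1)\) with high
probability. We have not optimized the exponents in that result, and we do not
know whether exact PROP1 can be achieved with high probability against a
non-adaptive adversary.

\paragraph{AI disclosure.}
This manuscript, including its proofs, was written by an AI system.

\end{document}
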